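# On the Reuse Bias and the Non-Convergence of Off-Policy Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling (IS) lets a policy gradient method keep training on every trajectory it has collected. Ying et al. showed that such reuse inflates the estimated return, and argued that this *Reuse Bias* destabilizes training in a way that variance does not explain. We prove that the instability is real and occurs on almost every problem. On every finite-horizon tabular MDP with nonnegative rewards, positive mean returns and unique optimal actions, softmax policy gradient with an IS replay buffer converges to the optimum with probability zero and has linear expected regret. This holds for every constant step size, batch size and replay ratio. If the buffer is instead redrawn from the same behavior policies before each step, the method converges with probability $1-O(1/m)$, where $m$ is the batch size.

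We then show that reuse can be made safe. When the weights are computed against the mixture of all past policies, replay converges almost surely on every finite-horizon tabular MDP and for every constant step size. With unique optimal actions, it attains the asymptotic rate of exact gradient ascent, including the constant. Finally, on tree-structured MDPs we determine exactly how fast the replay ratio may grow.

## 1 Introduction

Off-policy policy gradient methods store their experience and train on it repeatedly, using importance weights to account for changes in the policy. Their instability is usually attributed to the variance of these weights. Ying et al. [2023] proposed a second explanation: the policy being evaluated was fitted to the trajectories that evaluate it. They called the resulting error the Reuse Bias. They proved that it is nonnegative for the empirical maximizer and positive after one small gradient step, and they introduced a regularizer, BIRIS, to reduce it.

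Their theorems concern one buffer drawn from fixed behavior policies. The question behind their work concerns the whole training loop, in which the fitted policy collects the next data. Does reuse actually break learning, or do new data correct the error?

Later results point toward the second answer. On-policy softmax policy gradient converges to the optimum almost surely for every constant step size [Mei et al., 2024; Robertson et al., 2025]. Reuse has been shown to be asymptotically harmless under diminishing step sizes [Liu and Zhou, 2020; Lin et al., 2024], and to speed up convergence under modified weights [Montenegro et al., 2026]. A fixed tabular model with an ever-growing buffer might seem the safest case of all.

We show that the basic algorithm fails in this case. As softmax policy gradient approaches the optimum, it takes suboptimal actions with probability of order $1/t$ in round $t$. Each such episode therefore moves the estimated value of its action by a constant amount, however large the buffer is. A bounded number of them can make a bad action look best.

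Replay then amplifies the error. Each step toward the action raises the importance weights of the same stored episodes, which makes the next step larger. New data arrive too slowly to help, because each new round carries only a $1/t$ share of the estimate.

Our contributions are:

- We prove that policy gradient with IS replay almost surely fails to converge to the optimum on **every** generic MDP and for **every** constant step size (Theorem 1). A small BIRIS penalty does not prevent this. The mechanism is a collapse onto one suboptimal trajectory, during which the Reuse Error is arbitrarily large (Theorem 2).
- We separate reuse from variance. The same estimator, applied to an independently redrawn buffer, converges with high probability when batches are large (Theorem 3).
- We prove that mixture weights give almost sure global convergence under unlimited reuse, with an exact $1/t$ rate (Theorem 4). On trees, we give a necessary and sufficient condition on the growth of the replay ratio (Theorem 5).

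## 2 Related Work

**Bias from Reusing Trajectories.** The dependence between iterates and stored samples was noted by Eckman and Feng [2018] and studied for policy evaluation by Ying et al. [2023]. Lin et al. [2024] prove that its effect vanishes for a fixed reuse window, diminishing step sizes and occupancies bounded away from zero. The last condition excludes convergence to a deterministic policy. Montenegro et al. [2026] obtain stationarity guarantees with power-mean weights. They avoid mixture weights because of an additional cross-time bias that is hard to control. Huo et al. [2026] study a different amplification effect, caused by repeated negative updates on a fixed sample.

Inverse-probability estimates are known to behave badly when sampling probabilities become small, both in adaptive experiments [Hadad et al., 2021] and in Exp3 [Lattimore and Szepesvári, 2020, Chapter 11]. Mixture weights are the balance heuristic of Veach and Guibas [1995]. Shelton [2001] used them for policy search, and Cornuet et al. [2012] used them for adaptive Monte Carlo. Our contribution concerning these weights is the convergence theory.

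**Global Convergence of Softmax Policy Gradient.** With exact gradients, global convergence and $O(1/t)$ rates are known [Agarwal et al., 2021; Mei et al., 2020; Klein et al., 2023], including for arbitrary step sizes [Liu et al., 2024]. Mei et al. [2024] and Robertson et al. [2025] prove almost sure convergence with on-policy samples, for bandits and finite-horizon MDPs respectively. Our positive results follow their plan of establishing sufficient exploration first, although our gradients are conditionally biased. Chung et al. [2021] showed earlier, in a study of baselines, that variance alone does not determine convergence. To our knowledge, no earlier result shows that reuse destroys convergence on every generic instance.

## 3 Preliminary

We consider an MDP with horizon $H$, $K\ge2$ actions, and a finite state space $\mathcal S$ divided into $H$ layers. An episode visits one state in each layer, and every state is reachable under some policy. Rewards are nonnegative and are drawn independently given the state and action. The return $R$ of an episode is at most $1$. Policies are tabular softmax, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$.

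A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has probability $P(\tau)q_\theta(\tau)$. Here $q_\theta(\tau)=\prod_h\pi_\theta(a_h|s_h)$, and $P(\tau)$ collects the initial and transition probabilities. Let $\Gamma=\{\tau:P(\tau)>0\}$, $r(\tau)=\mathbb E[R\mid\tau]$ and $w(\tau)=P(\tau)r(\tau)$. For $W\in\mathbb R_+^\Gamma$, put

$$F_W(\theta)=\sum_{\tau\in\Gamma}W(\tau)q_\theta(\tau),\qquad |W|=\sum_{\tau\in\Gamma}W(\tau).$$

The expected return is $J=F_w$, and its supremum is $J^*$. We write $d_\theta(s)$ for the probability of visiting $s$, and $\Delta(s,a)=V^*(s)-Q^*(s,a)$ for the optimality gap.

**Definition 1 (Generic MDP).** An MDP is *generic* if every state $s$ has a unique optimal action $a^*(s)$ and $r(\tau)>0$ for every $\tau\in\Gamma$.

For fixed transitions, Lebesgue-almost every table of mean rewards is generic.

When optimal actions are unique, let $\Gamma^*\subset\Gamma$ consist of the trajectories that use only optimal actions, and let $\mathcal S^*$ be the set of states they visit. We measure the distance from the optimal policy by

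$$\rho_s(\theta)=1-\pi_\theta(a^*(s)|s),\qquad \rho(\theta)=\sum_{s\in\mathcal S^*}\rho_s(\theta).$$

Let $\Delta$ be the smallest positive gap, and set

$$p_0=\min_{\tau\in\Gamma}P(\tau),\qquad r_0=\min_{\tau\in\Gamma}r(\tau),\qquad \delta=\frac{p_0\Delta}{16|\Gamma|}.$$

Training proceeds in rounds. Round $t$ collects $m$ episodes $(\tau_{t,i},R_{t,i})$ with the parameter $\theta_t$ and adds them to the buffer. It then obtains $\theta_{t+1}$ by $k$ gradient ascent steps of size $\eta$ on

$$\hat J_t(\theta)=\frac1{mt}\sum_{u\le t}\sum_{i\le m}\frac{q_\theta(\tau_{u,i})}{q_u(\tau_{u,i})}R_{u,i},\qquad q_u=q_{\theta_u}.\tag{1}$$

Following Ying et al., we call this method **PG+IS**. Its objective equals $F_{W_t}$, where

$$W_t=\frac1t\sum_{u\le t}X_u,\qquad X_u(\tau)=\frac1m\sum_{i\le m}\frac{\mathbf 1\{\tau_{u,i}=\tau\}R_{u,i}}{q_u(\tau)}.$$

If $\mathcal F_t$ denotes the history through round $t$, then $\mathbb E[X_t\mid\mathcal F_{t-1}]=w$. The method **PG+IS+BIRIS** subtracts from (1) the buffer average of $\alpha\,|1-q_\theta(\tau_{u,i})/q_u(\tau_{u,i})|$, using any subgradient of the absolute value.

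The Reuse Error and the regret are

$$\epsilon_{\rm RE}(t)=\hat J_t(\theta_{t+1})-J(\theta_{t+1}),\qquad \mathrm{Reg}_T=\sum_{t\le T}\bigl(J^*-J(\theta_t)\bigr).$$

The Reuse Bias is the expectation of the Reuse Error.

## 4 Reuse Bias in the Training Loop

This section states the main theorem and describes its mechanism. It then shows that the failure disappears when the dependence between the policy and the buffer is removed.

### 4.1 Failure on Every Generic MDP

**Theorem 1 (Non-Convergence of PG+IS, Proof in Appendix A.3).** *For every generic MDP there is a constant $c>0$, depending only on the MDP, with the following property. For all $\eta>0$, all $m,k\ge1$ and every $\theta_1$, PG+IS satisfies*

$$\liminf_{T\to\infty}\mathbb P(\mathrm{Reg}_T\ge cT)>0,\qquad \limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{T}\ge c\quad\text{almost surely}.$$

*In particular, $\mathbb E\,\mathrm{Reg}_T=\Omega(T)$ and $\mathbb P(J(\theta_t)\to J^*)=0$. If all returns are at least $R_{\min}>0$, the same conclusions hold for PG+IS+BIRIS with $0\le\alpha\le\delta R_{\min}/4$.*

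The theorem applies even to a two-armed bandit with deterministic rewards $1$ and $1/2$. On that bandit, with $m=k=1$, using only the newest episode gives almost sure convergence [Mei et al., 2024]. Keeping the old episodes changes the probability of convergence from one to zero.

The next theorem explains why a successful run cannot remain successful. Its hypothesis describes a run with bounded estimates that has approached the optimum at the usual rate.

**Theorem 2 (Collapse onto One Trajectory, Proof in Appendix A.2).** *Consider either algorithm of Theorem 1. Fix an integer $L\ge3$ and constants $0<c_1<C_1$. There are $p,C>0$ such that the following holds for all large $n$. On the event*

$$|W_n|\le2|\Gamma|,\qquad c_1/n\le\rho(\theta_{n+1})\le C_1/n,\tag{2}$$

*with probability at least $p$ given $\mathcal F_n$, some $\tau^\circ\in\Gamma\setminus\Gamma^*$ satisfies*

$$q_t(\tau^\circ)\ge1-C/n\quad\text{and}\quad\epsilon_{\rm RE}(t)\ge L\qquad\text{for all }2n\le t\le Ln.$$

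The probability $p$ does not decrease as the buffer grows, and the collapse can last any fixed multiple of the preceding training time. To deduce Theorem 1, we show that after any history, with probability bounded away from zero, the run either incurs linear regret or reaches (2). This requires control of importance weights for which no variance bound is available in advance (Lemma 7).

### 4.2 Separating Reuse from Variance

A variance analysis of (1) treats the stored episodes as independent draws from their behavior policies, unrelated to the current parameter. The following thought experiment makes that assumption true.

**Definition 2 (Resampled PG+IS).** Before every gradient step of round $t$, discard the buffer and draw $m$ new episodes from each of $\theta_1,\dots,\theta_t$. Then take the step on (1).

The estimator, the buffer size and the ages of the behavior policies are unchanged. Only the reuse of episodes is removed.

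**Theorem 3 (Convergence without Reuse, Proof in Appendix A.5).** *Fix a generic MDP, $\eta$, $k$ and $\theta_1$. There is a constant $C$ such that, for every $m$, the following holds with probability at least $1-C/m$. Resampled PG+IS satisfies $J^*-J(\theta_t)\le C/t$ for all $t$, and every importance weight it uses is at most $C$.*

For large batches, the independence assumption therefore predicts bounded weights and convergence with probability close to one. The actual algorithm converges with probability zero at every batch size.

## 5 Methodology

Redrawing the buffer defeats the purpose of replay. This section shows that changing the weights suffices, and then determines how much training the resulting buffer can support.

### 5.1 Replay with Mixture Weights

Estimator (1) gives every round an equal share, including rounds that had almost no chance of producing the trajectory being estimated. The balance heuristic replaces the denominator $q_u$ by the mixture $\frac1t\sum_{v\le t}q_v$. The objective becomes $F_{W_t^{\rm mix}}$, where

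$$W_t^{\rm mix}(\tau)=\frac{\sum_{u\le t}q_u(\tau)X_u(\tau)}{\sum_{u\le t}q_u(\tau)}.\tag{3}$$

We call this method **PG+MIS**. It keeps every episode forever and uses no regularizer or forced exploration. Its gradients are still biased, since both the policy and the denominators depend on the stored data.

**Theorem 4 (Global Convergence with Reuse, Proof in Appendix A.6).** *For every MDP of Section 3, generic or not, and all $\eta,m,k,\theta_1$, PG+MIS almost surely satisfies*

$$J(\theta_t)\to J^*,\qquad F_{W_t^{\rm mix}}(\theta_{t+1})-J(\theta_{t+1})\to0.$$

*If optimal actions are unique, then almost surely*

$$\lim_{t\to\infty}t\,\bigl(J^*-J(\theta_t)\bigr)=\frac{|\mathcal S^*|(K-1)}{\eta kK}.$$

The limit involves neither the gaps nor the reward noise. The proof shows that exact gradient ascent has the same limit.

### 5.2 A Sharp Limit on the Replay Ratio

Theorem 4 favors large $k$, but heavy training on early data is known to harm later learning [Nikishin et al., 2022]. To locate the boundary, let round $t$ take $k_t$ steps, where $k_t\ge1$ is nondecreasing, and put $j_t=k_1+\dots+k_t$. Round $t+1$ now collects its episodes with a parameter drawn uniformly from the $k_t$ points at which round $t$ computed gradients.

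Call an MDP a *tree* if each state is reached by a unique sequence of states and actions. Any MDP becomes a tree when policies are indexed by histories. Define $\ell_0(x)=x$ and $\ell_h(x)=\log(1+\ell_{h-1}(x))$.

**Theorem 5 (Replay Ratio Threshold, Proof in Appendix A.7).** *The values of the iterates of this version of PG+MIS converge to $J^*$ almost surely on every tree of horizon $H$ if and only if*

$$\sum_{t=1}^\infty\ \prod_{h=0}^{H-1}\frac1{1+\ell_h(j_t)}=\infty.\tag{4}$$

For example, $k_t=\lceil\ell_H(t)^\gamma\rceil$ with $\gamma\ge0$ is safe exactly when $\gamma\le1$. Bandits tolerate a replay ratio of $\log t$, two-step problems tolerate $\log\log t$, and so on.

## 6 Conclusion

We have shown that reusing trajectories through ordinary importance weights prevents softmax policy gradient from converging on every generic MDP. This confirms the explanation of instability proposed by Ying et al. Mixture weights restore global convergence without discarding any data.

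The results are asymptotic and concern tabular policies with constant step sizes. Our lower bound on the collapse probability is very small when $\eta$ is small or $m$ is large, so it does not predict when a particular run will fail. Theorem 1 does not cover bounded buffers, clipped or self-normalized weights, learned baselines, or large BIRIS coefficients.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- W. Chung, V. Thomas, M. Machado, N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.
- J.-M. Cornuet, J.-M. Marin, A. Mira, C. Robert. Adaptive multiple importance sampling. *Scandinavian Journal of Statistics*, 2012.
- D. Eckman, M. B. Feng. Green simulation optimization using likelihood ratio estimators. *Winter Simulation Conference*, 2018.
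- D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1973.
- V. Hadad, D. Hirshberg, R. Zhan, S. Wager, S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.
- Y. Huo, C. Wang, Y. Huang, J. Zhang, J. Jiang. Breaking the curse of repulsion: Remoteness-aware control of negative off-policy updates. arXiv:2602.10430, 2026.
- S. Klein, S. Weissmann, L. Döring. Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods. arXiv:2310.02671, 2023.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Lin, Y. Wang, E. Zhou. Reusing historical trajectories in natural policy gradient via importance sampling: Convergence and convergence rate. arXiv:2403.00675, 2024.
- J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.
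- T. Liu, E. Zhou. Simulation optimization by reusing past replications: Don't be afraid of dependence. *Winter Simulation Conference*, 2020.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026.
- E. Nikishin, M. Schwarzer, P. D'Oro, P.-L. Bacon, A. Courville. The primacy bias in deep reinforcement learning. *ICML*, 2022.
- S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.
- C. Shelton. Policy improvement for POMDPs using normalized importance sampling. *UAI*, 2001.
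- E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- C. Ying, Z. Hao, X. Zhou, H. Su, D. Yan, J. Zhu. On the reuse bias in off-policy reinforcement learning. *IJCAI*, 2023. arXiv:2209.07074.

## A Proof of Theorems

### A.1 Basic Estimates

The *margins* of an action $a$ at $s$ are the differences $\theta(s,a)-\theta(s,a')$ for $a'\ne a$. If they all increase by at least $x$, the odds $\pi(a|s)/(1-\pi(a|s))$ are multiplied by at least $e^x$. Changing every logit by at most $x$ changes each action probability by a factor of at most $e^{2x}$.

Define $G_W(s,a)=\sum_{\tau\ni(s,a)}W(\tau)q_\theta(\tau)/\pi_\theta(a|s)$. Differentiation gives

$$\frac{\partial F_W}{\partial\theta(s,a)}=\pi(a|s)\sum_b\pi(b|s)\bigl[G_W(s,a)-G_W(s,b)\bigr].\tag{5}$$

By the Markov property and the identity $G_P(s,a)=d_\theta(s)$,

$$\begin{aligned}G_w(s,a)-G_w(s,b)&=d_\theta(s)\bigl[Q^\theta(s,a)-Q^\theta(s,b)\bigr],\\ |G_W(s,a)-G_{W'}(s,a)|&\le\|W-W'\|_\infty\,d_\theta(s)/p_0.\end{aligned}\tag{6}$$

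Put $\bar G_W(s)=\max_bG_W(s,b)\le|W|$. Since $\pi(a|s)(1-\pi(a|s))\le1-\pi(a'|s)$ for all $a,a'$, equation (5) implies

$$\Bigl|\frac{\partial F_W}{\partial\theta(s,a)}\Bigr|\le\bar G_W(s)\min_{a'}\bigl(1-\pi(a'|s)\bigr).\tag{7}$$

Suppose now that optimal actions are unique. Every $\tau\in\Gamma^*$ has $q_\theta(\tau)\ge1-\rho$. Since $\sum_{\Gamma^*}P(\tau)=1$, it follows that $\mathbb P_\theta(\tau\notin\Gamma^*)\le\rho$ and $J^*-J\le\rho$.

Every other trajectory takes its first suboptimal action in $\mathcal S^*$, so it has $q_\theta(\tau)\le\rho$. A trajectory through $s\notin\mathcal S^*$ takes that action before reaching $s$. Hence

$$\bar G_W(s)\le|W|\rho\quad(s\notin\mathcal S^*),\qquad \|\nabla F_W\|_\infty\le|W|\rho.\tag{8}$$

The performance difference identity gives

$$J^*-J(\theta)=\sum_{s,a}d_\theta(s)\pi(a|s)\Delta(s,a)\ge\Delta\,\mathbb P_\theta(\tau\notin\Gamma^*)\ge p_0\Delta\max\Bigl\{\frac{\rho}{|\mathcal S|},\ \max_{\tau\notin\Gamma^*}q_\theta(\tau)\Bigr\}.\tag{9}$$

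**Lemma 6.** *Let $Y_s=(1-\rho_s)/\rho_s$, and let $Y_s'$ be its value after a step $\theta'=\theta+\eta\nabla F_W(\theta)$ with $W\ge0$.*

*(a) We have $Y_s-2\eta|W|\le Y_s'\le\max\{Y_s+4\eta|W|,\ e^{4\eta|W|}\}$.*

*(b) Suppose that $\rho\le\delta$, that $W\le w+\delta$ on $\Gamma$, and that $W\ge w-\delta$ on $\Gamma^*$. Then $Y_s'\ge Y_s+\eta p_0\Delta/4$ for every $s\in\mathcal S^*$.*

*Proof.* (a) Put $x=2\eta|W|$. By (7), $|\log Y_s'-\log Y_s|\le x/(1+Y_s)$. The lower bound follows from $e^{-z}\ge1-z$. If $x\le1+Y_s$, the upper bound follows from $e^z\le1+2z$ on $[0,1]$. Otherwise $Y_s'\le xe^x\le e^{2x}$.

(b) Fix $s\in\mathcal S^*$ and $b\ne a^*=a^*(s)$. We have $G_W(s,b)\le G_w(s,b)+|\Gamma|\delta$. We also have $G_W(s,a^*)\ge G_w(s,a^*)-|\Gamma|\delta$, because each trajectory through $(s,a^*)$ either belongs to $\Gamma^*$ or satisfies $q_\theta(\tau)/\pi(a^*|s)\le\rho\le\delta$.

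Next, $d_\theta(s)\ge p_0(1-\delta)$, $Q^\theta(s,a^*)\ge Q^*(s,a^*)-\delta$ and $Q^\theta(s,b)\le Q^*(s,b)$. As $\delta\le\Delta/32$, equation (6) yields

$$G_W(s,a^*)-G_W(s,b)\ge p_0(1-\delta)(\Delta-\delta)-2|\Gamma|\delta\ge p_0\Delta/2=:g.$$

By (5), $\theta(s,a^*)$ increases by at least $\eta g\rho_s(1-\rho_s)$. The logit $\theta(s,b)$ does not increase, since $\rho_s|W|\le2|\Gamma|\delta=g/4\le(1-\rho_s)g$. Thus $Y_s'-Y_s\ge\eta g(1-\rho_s)^2\ge\eta g/2$. ∎

We prove Theorems 1 and 2 for any method whose steps in round $t$ have the form $\theta\leftarrow\theta+\eta\nabla F_{\tilde W}(\theta)$. Here $\tilde W$ may change from step to step, is determined by the history, and satisfies

$$|\tilde W(\tau)-W_t(\tau)|\le\tfrac\delta4W_t(\tau)\quad\text{for all }\tau.\tag{10}$$

In particular, $W_t/2\le\tilde W\le2W_t$. A BIRIS step is an IS step with each return $R$ replaced by a number in $[R-\alpha,R+\alpha]$. It therefore satisfies (10) when $\alpha\le\delta R_{\min}/4$.

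### A.2 Proof of Theorem 2

We condition on $\mathcal F_n$, assume (2), and take $n$ large.

**Choice of the trajectory and the constants.** At $\theta_{n+1}$, let $(s^\circ,b^\circ)$ maximize $\pi(b|s)$ over $s\in\mathcal S^*$ and $b\ne a^*(s)$. Choose $\tau^\circ\in\Gamma$ that reaches $s^\circ$ by optimal actions, takes $b^\circ$, and then takes a most likely action at every state. Since $\rho<1/2$, it takes the optimal action at every state of $\mathcal S^*\setminus\{s^\circ\}$ that it visits.

Write $y=\pi_\theta(b^\circ|s^\circ)$ and $q^\circ=q_\theta(\tau^\circ)$. Let $U=\{\theta:\|\theta-\theta_{n+1}\|_\infty\le1/(4H)\}$. Within $U$, any product of at most $H$ action probabilities is within a factor $2$ of its value at $\theta_{n+1}$. With $\kappa=K^{-H}/4$ and $c_2=\kappa c_1/(|\mathcal S|K)$, every $\theta\in U$ thus satisfies

$$q^\circ\ge2\kappa y,\qquad \rho\le4|\mathcal S|Ky,\qquad c_2/n\le q^\circ\le y\le\rho\le2C_1/n.\tag{11}$$

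Define, in this order,

$$B=8L|\Gamma|,\qquad\gamma'=\min\Bigl\{\frac14,\frac1{16C_1\eta B}\Bigr\},\qquad C_2=\frac{4|\mathcal S|K+8|\mathcal S|C_1/c_2}{\kappa},$$

$$\Lambda=\max\Bigl\{8BC_2,\ \frac{32}{\eta\kappa c_2\gamma'},\ \frac{8B}{\kappa},\ L+1\Bigr\},\qquad N=\Bigl\lceil\frac{8mC_1L\Lambda}{r_0}\Bigr\rceil.$$

Finally choose $\gamma\in(0,1/4]$ such that $4\gamma k\eta C_1(2|\Gamma|+2+N/c_2)\le1/(4H)$. None of these constants depends on $n$.

**Step 1: $N$ episodes inflate one estimate.** Let $n'=n+\lfloor\gamma n\rfloor$. Rounds $n+1,\dots,n'$ contain $M=m\lfloor\gamma n\rfloor$ episodes. For a set $I$ of $N$ of these episodes, let $E_I$ be the event that:

- the episodes in $I$ follow $\tau^\circ$ and have return at least $r_0/2$;
- all the other episodes follow trajectories in $\Gamma^*$.

As long as the episodes agree with $E_I$ and the iterates have stayed in $U$, we have $|W_t|\le2|\Gamma|+2+N/c_2$. By (8), (10) and (11), the next step has sup norm at most $4\eta C_1(2|\Gamma|+2+N/c_2)/n$. By induction and the choice of $\gamma$, the iterates stay in $U$ as long as the episodes agree with $E_I$.

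Since $R\le1$, we have $\mathbb P(R\ge r_0/2\mid\tau^\circ)\ge r_0/2$. The events $E_I$ are disjoint, so their union has probability at least

$$\binom MN\Bigl(\frac{p_0c_2r_0}{2n}\Bigr)^N\Bigl(1-\frac{2C_1}n\Bigr)^M.$$

This expression has a positive limit as $n\to\infty$.

Given $\mathcal F_{n'}$, Markov's inequality shows that $\sum_{n'<t\le Ln}|X_t|\le2L|\Gamma|n$ with probability at least $1/2$. Assume that this event and some $E_I$ occur. The rest of the proof is deterministic.

Each episode in $I$ contributes at least $r_0n/(4mC_1)$ to $tW_t(\tau^\circ)$. Hence $W_t(\tau^\circ)\ge2\Lambda$ for $n'<t\le Ln$. The other coordinates of $W_t$ sum to at most $2|\Gamma|+2+2L|\Gamma|\le B/2$. Every step in these rounds therefore has

$$\tilde W(\tau^\circ)\ge\Lambda,\qquad\sum_{\tau\ne\tau^\circ}\tilde W(\tau)\le B.$$

Fix $(s,a)$ on $\tau^\circ$. The term of $\tau^\circ$ raises each margin of $a$ by at least $\eta\Lambda q^\circ(1-\pi(a|s))$. Bounding the other terms by (7), each margin increases by at least

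$$\eta\bigl(1-\pi(a|s)\bigr)(\Lambda q^\circ-2B).\tag{12}$$

If $s\notin\mathcal S^*$ or $s=s^\circ$, each margin also increases by at least

$$\eta\bigl(1-\pi(a|s)\bigr)(\Lambda q^\circ-4B\rho).\tag{13}$$

For $s\notin\mathcal S^*$, this follows from (7) and (8). For $s=s^\circ$, use (7) and $\min\{\rho_{s^\circ},1-y\}\le2\rho_{s^\circ}(1-y)$. That inequality holds because $\rho_{s^\circ}\ge y$, so the larger of the two numbers is at least $1/2$.

**Step 2: replay amplifies the error.** Consider the first $\lfloor\gamma'n\rfloor$ gradient steps after round $n'$. For $s\in\mathcal S^*\setminus\{s^\circ\}$, we initially have $Y_s\ge n/(4C_1)$. The term of $\tau^\circ$ lowers no margin of $a^*(s)$. By Lemma 6(a), the other terms lower $Y_s$ by at most $2\eta B$ per step. So $\rho_s\le8C_1/n$ throughout these steps.

We claim that none of the margins covered by (13) decreases during these steps. Suppose that none has decreased so far. Then $y$ and the factors of $q^\circ$ at states outside $\mathcal S^*$ have not decreased, and $\rho_{s^\circ}/y$ has not increased. The remaining factors of $q^\circ$ have product at least $1/2$. Thus (11) gives

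$$q^\circ\ge\kappa y,\qquad \rho\le4|\mathcal S|Ky+8|\mathcal S|C_1/n\le C_2q^\circ.$$

The last factor in (13) is then at least $\Lambda q^\circ/2$, which proves the claim by induction.

Put $\lambda=\eta\Lambda\kappa/2$ and $O=(1-y)/y$. Each of these steps multiplies $O$ by at most $e^{-\lambda y(1-y)}$. Since $1-e^{-z}\ge\min\{z,1\}/2$, each step with $y\le1/2$ lowers $O$ by at least $\min\{\lambda/8,O/2\}$. Initially $O\le n/c_2$, so $y$ reaches $1/2$ within

$$\frac{8n}{\lambda c_2}+\log_2\frac n{c_2}+2\le\lfloor\gamma'n\rfloor$$

steps. At that moment $q^\circ\ge\kappa/2$.

**Step 3: the collapse persists.** Whenever $q^\circ\ge\kappa/2$, the quantity (12) is at least $2\eta B(1-\pi(a|s))$. All factors of $q^\circ$ then increase, so $q^\circ\ge\kappa/2$ continues to hold through round $Ln$. The odds of each factor grow by at least $2\eta B\pi(a|s)\ge\eta B\kappa$ per step.

At least $n/2-1$ such steps occur before round $2n$. Hence $q_t(\tau^\circ)\ge1-C/n$ for $2n\le t\le Ln+1$. For $2n\le t\le Ln$, we conclude that

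$$\epsilon_{\rm RE}(t)\ge W_t(\tau^\circ)q_{t+1}(\tau^\circ)-1\ge\Lambda-1\ge L.\qquad∎$$

### A.3 Proof of Theorem 1

The following lemma uses only that $X_t\ge0$ and $\mathbb E[X_t\mid\mathcal F_{t-1}]=w\le1$.

**Lemma 7.** *For $\varepsilon\in(0,1)$, let $\mathcal Q_n$ be the event that*

1. *$W_t\le w+\varepsilon$ coordinatewise for $n/4\le t\le n$;*
2. *$|W_t|\le\varepsilon\log n$ for $t\le n$;*
3. *$\sum_{t\le n}|W_t|\le12|\Gamma|n$.*

*There is $p_\varepsilon>0$, depending only on $\varepsilon$ and $|\Gamma|$, such that $\liminf_n\mathbb P(\mathcal Q_n\mid\mathcal F_{t_0})\ge p_\varepsilon$ almost surely for every $t_0\ge0$.*

*Proof.* Condition on $\mathcal F_{t_0}$. Constants hidden in $O(\cdot)$ may depend on this history. Set

$$\varepsilon'=\frac{\varepsilon}{8|\Gamma|},\qquad\gamma=\frac{\varepsilon'^2}{24|\Gamma|},\qquad b_t=\gamma\min\{n,\ t\log n\}.$$

For large $n$, we have $b_t\ge2|\Gamma|$ and $\sum_{t\le n}1/b_t\le3/\gamma$. Markov's inequality gives $z_t:=\mathbb P(|X_t|\le b_t\mid\mathcal F_{t-1})\ge1-|\Gamma|/b_t$. Define a probability measure $\tilde{\mathbb P}$ by the density

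$$\prod_{t_0<t\le n}\frac{\mathbf 1\{|X_t|\le b_t\}}{z_t}\le e^{6|\Gamma|/\gamma}.$$

Under $\tilde{\mathbb P}$, each round is conditioned in turn on $|X_t|\le b_t$. The conditional mean $\mu_t$ of $X_t$ then satisfies $\mu_t\le w/z_t\le w+2|\Gamma|/b_t\le2$ coordinatewise. The martingale differences $\xi_t=X_t-\mu_t$ satisfy $\tilde{\mathbb E}\|\xi_t\|_2^2\le b_t\tilde{\mathbb E}|X_t|\le2|\Gamma|b_t$. Doob's inequality yields

$$\tilde{\mathbb P}\Bigl(\max_{t\le n}\Bigl\|\sum_{t_0<u\le t}\xi_u\Bigr\|_2\ge\varepsilon'n\Bigr)\le\frac{2|\Gamma|\gamma}{\varepsilon'^2},\qquad \tilde{\mathbb P}\Bigl(\max_{t\le n}\Bigl\|\sum_{t_0<u\le t}\frac{\xi_u}u\Bigr\|_2\ge\varepsilon'\log n\Bigr)\le\frac{4|\Gamma|\gamma}{\varepsilon'^2}.$$

These bounds sum to $1/4$. Outside the first event, $W_t\le w+4\varepsilon'+O(1/n)$ for $n/4\le t\le n$, which gives property 1.

Outside the second event, summation by parts gives $\|\sum_{t_0<u\le t}\xi_u\|_2\le2t\varepsilon'\log n$. Thus $|W_t|\le2|\Gamma|\varepsilon'\log n+O(1)$, which gives property 2.

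Finally, $\tilde{\mathbb E}\sum_{t\le n}|W_t|\le2|\Gamma|n+O(\log n)\le3|\Gamma|n$, so property 3 fails with probability at most $1/4$. Hence $\tilde{\mathbb P}(\mathcal Q_n)\ge1/2$ for large $n$, and we may take $p_\varepsilon=e^{-6|\Gamma|/\gamma}/2$. ∎

We now prove the theorem. Call round $t$ *bad* if $\rho(\theta_t)>\delta$, and let $B_t$ count the bad rounds up to $t$. For $\tau\in\Gamma^*$, the variables $(X_t(\tau)-w(\tau))\mathbf 1\{t\text{ is not bad}\}$ are martingale differences bounded by $2$. Their averages tend to zero almost surely. As $X_t\ge0$, the event

$$\mathcal E_n=\Bigl\{W_t(\tau)\ge w(\tau)-\frac{B_t}t-\frac\delta4\ \text{ for all }\tau\in\Gamma^*,\ \frac n4\le t\le n\Bigr\}$$

almost surely holds for all large $n$.

Apply Lemma 7 with $\varepsilon=\min\{\delta/2,1/(8\eta)\}$. For every $t_0$,

$$\liminf_n\mathbb P(\mathcal Q_n\cap\mathcal E_n\mid\mathcal F_{t_0})\ge p_\varepsilon\quad\text{almost surely}.$$

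On $\mathcal Q_n\cap\mathcal E_n$ there are two cases, both determined by $\mathcal F_n$.

**Case 1: $B_n>\delta n/16$.** By (9), $\mathrm{Reg}_n\ge p_0\Delta\delta^2n/(16|\mathcal S|)$.

**Case 2: $B_n\le\delta n/16$.** For $n/4\le t\le n$, we have $W_t\le w+\delta/2$ on $\Gamma$ and $W_t\ge w-\delta/2$ on $\Gamma^*$. By (10), every $\tilde W$ used in these rounds meets the conditions on $W$ in Lemma 6(b). Some round in $[n/4,n/2]$ is not bad. From that round onward, Lemma 6(b) applies inductively to every step. Therefore

$$Y_s(\theta_{n+1})\ge\eta p_0\Delta n/8\qquad(s\in\mathcal S^*).$$

In the other direction, property 2 gives $e^{4\eta|\tilde W|}\le n$ at every step through round $n$. Lemma 6(a) and property 3 then give

$$Y_s(\theta_{n+1})\le\max\{Y_s(\theta_1),n\}+96\eta k|\Gamma|n.$$

Property 1 gives $|W_n|\le2|\Gamma|$. So (2) holds for large $n$, with constants independent of $n$ and of the history. By Theorem 2 with $L=3$ and by (9), $\mathrm{Reg}_{3n}\ge p_0\Delta n/2$ with conditional probability at least $p$.

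Take $n=\lfloor T/3\rfloor$ and $c=p_0\Delta\delta^2/(64|\mathcal S|)$. The two cases show that, for every $t_0$,

$$\liminf_T\mathbb P(\mathrm{Reg}_T\ge cT\mid\mathcal F_{t_0})\ge p\,p_\varepsilon\quad\text{almost surely}.$$

The choice $t_0=0$ proves the first assertion.

For the second, let $A$ be the event that $\mathrm{Reg}_T\ge cT$ infinitely often. The reverse Fatou lemma gives $\mathbb P(A\mid\mathcal F_{t_0})\ge p\,p_\varepsilon$ for every $t_0$. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_A$. Hence $\mathbb P(A)=1$. ∎

### A.4 Gradient Ascent with Vanishing Errors

The remaining theorems rest on two deterministic lemmas. The first concerns a single state.

**Lemma 8.** *Let $\beta_j>0$ be bounded with $\sum_j\beta_j=\infty$. Let $D_j$ be uniformly bounded antisymmetric $K\times K$ matrices. Suppose that $x_j=\mathrm{softmax}(\phi_j)$ and*

$$\phi_{j+1}(a)=\phi_j(a)+\beta_jx_j(a)A_j(a),\qquad A_j(a)=\sum_bx_j(b)D_j(a,b).$$

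*(a) There are $c,C>0$ such that $\sum_{i\le j}\beta_ix_i(a)\ge c\log(1+\sum_{i\le j}\beta_i)-C$ for all $a$ and $j$.*

*(b) Suppose that $D_j(a,b)\to\Delta_b-\Delta_a$, where $\Delta_a\in[0,1]$ and $\min_a\Delta_a=0$. Then $x_j(b)\to0$ whenever $\Delta_b>0$.*

*(c) If moreover only one action has $\Delta_a=0$, then $x_j(b)\sum_{i\le j}\beta_i\to1/(K\Delta_b)$ for every other action $b$.*

*Proof.* Put $u_j(a)=e^{-\phi_j(a)}$, $Z_j=\sum_ae^{\phi_j(a)}$ and $\sigma_j=\sum_{i<j}\beta_i/Z_i$. Since $u_j(a)x_j(a)=1/Z_j$,

$$u_{j+1}(a)-u_j(a)=-\frac{\beta_j}{Z_j}\,f\bigl(A_j(a),\beta_jx_j(a)\bigr),\qquad f(A,z)=\int_0^Ae^{-zv}\,dv.\tag{14}$$

The function $f$ is nonincreasing in $z$ for either sign of $A$, and $f(A,0)=A$. On bounded sets, $\partial f/\partial A$ is bounded above and away from zero.

(a) Equation (14) gives $u_j(a)\le C(1+\sigma_j)$. Antisymmetry keeps $\sum_a\phi_j(a)$ constant, and hence also $\prod_au_j(a)$. It follows that $Z_j\le C(1+\sigma_j)^{K-1}$ and

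$$\sum_{i\le j}\beta_i=\sum_{i\le j}Z_i(\sigma_{i+1}-\sigma_i)\le C(1+\sigma_{j+1})^K.$$

In particular, $\sigma_j\to\infty$. The claim now follows from

$$\sum_{i\le j}\beta_ix_i(a)=\sum_{i\le j}\frac{\sigma_{i+1}-\sigma_i}{u_i(a)}\ge c\log(1+\sigma_{j+1}).$$

(b) Call $a$ optimal if $\Delta_a=0$. We may assume that some action is suboptimal. Let $g$ be the smallest positive $\Delta_b$, and put $\bar\Delta_j=\sum_bx_j(b)\Delta_b$. Then $A_j(a)=\bar\Delta_j-\Delta_a+o(1)$. Fix an optimal $a$ and a suboptimal $b$. For large $j$, we have $A_j(a)-A_j(b)\ge g/2$ and $A_j(a)\ge-o(1)$.

If $x_j(a)\le x_j(b)$, then

$$f(A_j(a),\beta_jx_j(a))\ge f(A_j(a),\beta_jx_j(b))\ge f(A_j(b),\beta_jx_j(b))+c.$$

The nonpositive quantity $u_j(b)-u_j(a)$ therefore increases by at least $c\beta_j/Z_j$. Since $\sigma_j\to\infty$, this case cannot continue forever.

If $x_j(a)>x_j(b)$ and $j$ is large, the next step preserves this order:

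- When $A_j(b)\le-g/4$, the value of $f$ in (14) is at most $-g/4$ for $b$ and at least $-o(1)$ for $a$. So $u_j(b)-u_j(a)$ increases.
- When $A_j(b)>-g/4$, we have $A_j(a)\ge\max\{A_j(b),0\}$. So $\phi_j(a)-\phi_j(b)$ does not decrease.

Eventually, then, every optimal action is more likely than every suboptimal one. The average probability $z_j$ of the optimal actions then satisfies $z_j\ge\max\{1/K,x_j(b)\}$.

By antisymmetry, the average of the optimal logits increases by $\beta_jz_j\bar\Delta_j(1+o(1))$. The logit of $b$ increases by at most $\beta_jz_j(\bar\Delta_j-g/2)^+\le\beta_jz_j\bar\Delta_j(1-g/2)$. For large $j$, their difference therefore increases by at least

$$\frac{g\beta_j\bar\Delta_j}{4K}\ge\frac{g^2\beta_jx_j(b)}{4K}.$$

By (a), the difference tends to infinity. Hence $x_j(b)\to0$.

(c) Let $a^*$ be the optimal action. By (b) and (14), $u_j(b)\sim\Delta_b\sigma_j$ for $b\ne a^*$. Thus the $K-1$ numbers $x_j(b)\Delta_b$ are asymptotically equal. The margin $\phi_j(a^*)-\phi_j(b)$ increases by

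$$\beta_j\bigl(\bar\Delta_j+x_j(b)\Delta_b\bigr)(1+o(1))=K\beta_jx_j(b)\Delta_b(1+o(1)),$$

which tends to zero. So $x_j(a^*)/x_j(b)$ increases by $K\Delta_b\beta_j(1+o(1))$. Summing over $j$ proves (c). ∎

From now on, a superscript $j$ indexes gradient steps, and $\pi^j,q^j,d^j$ refer to the iterate $\theta^j$.

**Lemma 9.** *Let $\theta^{j+1}=\theta^j+\eta\nabla F_{W^j}(\theta^j)$ with $W^j\ge0$ bounded. Suppose that every $\tau$ satisfies either $W^j(\tau)\to w(\tau)$ or $\sum_jq^j(\tau)<\infty$. Then $\pi^j(b|s)\to0$ whenever $\Delta(s,b)>0$. If $s$ has a unique optimal action, then for every other action $b$,*

$$\pi^j(b|s)\sim\Bigl(\eta K\Delta(s,b)\sum_{i\le j}d^i(s)\Bigr)^{-1}.\tag{15}$$

*Proof.* Obtain $\bar W^j$ from $W^j$ by setting its $\tau$ coordinate to $w(\tau)$ whenever $\sum_jq^j(\tau)<\infty$. Then $\bar W^j\to w$. Since $\|\nabla q_\theta(\tau)\|_\infty\le q_\theta(\tau)$, the vectors

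$$\zeta^j=\eta\nabla F_{W^j}(\theta^j)-\eta\nabla F_{\bar W^j}(\theta^j)$$

are absolutely summable. Put $\phi^j=\theta^j+\sum_{i\ge j}\zeta^i$. Then $\phi^j-\theta^j\to0$ and $\phi^{j+1}=\phi^j+\eta\nabla F_{\bar W^j}(\theta^j)$.

By (5), the logits $\phi^j(s,\cdot)$ follow the recursion of Lemma 8 with $\beta_j=\eta d^j(s)$ and

$$D_j(a,b)=\frac{\pi^j(a|s)\pi^j(b|s)}{x_j(a)x_j(b)}\cdot\frac{G_{\bar W^j}(s,a)-G_{\bar W^j}(s,b)}{d^j(s)}.$$

This matrix is antisymmetric. By (6), $D_j(a,b)=Q^{\theta^j}(s,a)-Q^{\theta^j}(s,b)+o(1)$.

In the first layer, $\sum_jd^j(s)=\infty$. If $s'$ can follow $(s,a)$, then $d^j(s')$ is at least a constant times $d^j(s)\pi^j(a|s)$. Lemma 8(a) and forward induction therefore give $\sum_jd^j(s)=\infty$ at every state.

Now use backward induction. Once the probabilities of suboptimal actions tend to zero in all later layers, $Q^{\theta^j}(s,\cdot)\to Q^*(s,\cdot)$. Lemma 8(b) and (c) then give the conclusions at $s$. ∎

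### A.5 Proof of Theorem 3

The resampled gradient is conditionally unbiased. We can thus write $\theta^{j+1}=\theta^j+\eta\nabla J(\theta^j)+\xi^j$ with $\xi^j$ conditionally centered. Put $e^j=\sum_{i<j}\xi^i$ and $\phi^j=\theta^j-e^j$, so that $\phi^{j+1}=\phi^j+\eta\nabla J(\phi^j+e^j)$.

We first find $\varepsilon,C>0$, independent of $m$, such that $\max_{i\le j}\|e^i\|_\infty\le\varepsilon$ implies

$$\rho(\theta^j)\le C/j,\qquad q^j(\tau)\le Cq^i(\tau)\quad\text{for all }i\le j,\ \tau\in\Gamma.\tag{16}$$

Let $\delta_1=\Delta/(2H)$. If $\rho_s(\theta)\le\delta_1$ at every state, then both $V^\theta(s)$ and $Q^\theta(s,a^*(s))$ are at least $V^*(s)-\Delta/2$. By (5) and (6),

$$\frac{\partial J}{\partial\theta(s,b)}\le0\quad(b\ne a^*(s)),\qquad\frac{\partial J}{\partial\theta(s,a^*(s))}\ge\frac\Delta2d_\theta(s)\rho_s(1-\rho_s).\tag{17}$$

In this region, $d_\theta(s)\ge p_0/2$ for $s\in\mathcal S^*$.

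By Lemma 9 with $W^j=w$, exact gradient ascent satisfies $\max_s\rho_s\le\delta_1/4$ at some step $j_0$. By continuity, there is $\varepsilon\le1/4$ such that errors bounded by $\varepsilon$ give $\max_s\rho_s(\phi^{j_0})\le\delta_1/2$. Under this error bound, the iterates up to $j_0$ lie in a fixed bounded set. Also, the action probabilities of $\theta^i$ and $\phi^i$ agree within a factor $2$.

By induction, (17) applies at $\theta^i$ for $j_0\le i\le j$, and the margins of every $a^*(s)$ in $\phi^i$ are nondecreasing. For $s\in\mathcal S^*$, (17) further shows that $Y_s(\phi^i)$ increases by at least a positive constant per step. This proves the first part of (16).

Since the margins are nondecreasing and the optimal actions have probability at least $1/2$, we have $\pi_{\phi^j}(a|s)\le2\pi_{\phi^i}(a|s)$ for $j_0\le i\le j$. For $i\le j_0$, the numbers $q^i(\tau)$ are bounded below. This proves the second part of (16).

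Next, $\|\nabla\log q_\theta(\tau)\|_2^2\le2\sum_h(1-\pi(a_h|s_h))^2$. This is at most $2\rho$ on $\Gamma^*$ and at most $2H$ elsewhere, so its mean under $\pi_\theta$ is at most $(2+2H)\rho$. Step $j$ averages $mt\ge mj/k$ conditionally independent episodes. When (16) holds, their weights are at most $C$, and hence

$$\mathbb E\bigl[\|\xi^j\|_2^2\mid\text{past}\bigr]\le\frac{\eta^2C(2+2H)\rho(\theta^j)}{mt}\le\frac{C'}{mj^2}.$$

Stop $e^j$ when its sup norm first exceeds $\varepsilon$. Doob's inequality bounds the probability of stopping by $\varepsilon^{-2}\sum_jC'/(mj^2)=O(1/m)$. If it never stops, (16) holds for all $j$. The theorem follows because $J^*-J\le\rho$. ∎

### A.6 Proof of Theorem 4

We use the following conditional Borel–Cantelli theorem [Freedman, 1973]. Let $Z_t\in[0,1]$ be adapted, with conditional means $z_t$ given the past. Almost surely, $\sum_tZ_t$ and $\sum_tz_t$ are both finite or both infinite. In the second case, the ratio of their partial sums tends to $1$.

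Apply this to $Z_t=q_t(\tau)X_t(\tau)$, whose conditional mean is $q_t(\tau)w(\tau)$. If $w(\tau)=0$, then $W_t^{\rm mix}(\tau)=0$ almost surely. Otherwise, the numerator and denominator of (3) either both converge or have ratio tending to $w(\tau)$. Thus, almost surely,

$$W_t^{\rm mix}\text{ is bounded},\qquad W_t^{\rm mix}(\tau)\to w(\tau)\ \text{ whenever }\ \sum_tq_t(\tau)=\infty.\tag{18}$$

Fix such a run. Its steps are bounded and each round has $k$ of them, so $q^j(\tau)\le Cq_t(\tau)$ for every step $j$ of round $t$. Hence $\sum_tq_t(\tau)<\infty$ implies $\sum_jq^j(\tau)<\infty$, and Lemma 9 applies. The identity in (9), which holds for every MDP, gives $J(\theta_t)\to J^*$.

The Reuse Error equals $\sum_\tau(W_t^{\rm mix}(\tau)-w(\tau))q_{t+1}(\tau)$. In each term, one factor tends to zero and the other is bounded.

Suppose now that optimal actions are unique. For $s\in\mathcal S^*$, the probability $d^j(s)$ has a positive limit. By (15), each suboptimal action at $s$ satisfies

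$$d^j(s)\pi^j(b|s)\Delta(s,b)\sim\frac1{\eta Kj}.$$

For $s\notin\mathcal S^*$, we have $d^j(s)\le\rho(\theta^j)=O(1/j)$ and $\pi^j(b|s)\to0$, so the corresponding term is $o(1/j)$. Summing in (9) and using $\theta_t=\theta^{k(t-1)+1}$ gives the stated limit. The same calculation applies to exact gradients, with $W^j=w$. ∎

### A.7 Proof of Theorem 5

The summand in (4) is $\ell_H'(j_t)$, and $\ell_H$ is increasing and concave. Set $j_0=0$ and let

$$\bar q_t(\tau)=\frac1{k_t}\sum_{j_{t-1}<j\le j_t}q^j(\tau).$$

This is the conditional mean of $q_{t+1}(\tau)$ before the behavior policy is drawn. By Freedman's theorem, the following are almost surely equivalent:

- $\sum_t\bar q_t(\tau)=\infty$;
- $\sum_tq_t(\tau)=\infty$;
- $\tau$ is sampled infinitely often.

Statement (18) continues to hold, with the same proof.

**Sufficiency.** By (5), (6) and (18), the logits at each state follow the recursion of Lemma 8 with $\beta_j=\eta d^j(s)$ and bounded antisymmetric matrices. Fix $\tau\in\Gamma$ and apply Lemma 8(a) successively at its $H$ states. In a tree, $P(\tau)q^j(\tau)=d^j(s_H)\pi^j(a_H|s_H)$. We obtain

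$$\sum_{i\le j}q^i(\tau)\ge c\,\ell_H(j)-C,$$

where $c,C>0$ may depend on the run. Since $1/k_t$ is nonincreasing, summation by parts and concavity give

$$\sum_{t\le T}\bar q_t(\tau)\ge c\sum_{t\le T}\frac{\ell_H(j_t)-\ell_H(j_{t-1})}{k_t}-C\ge c\sum_{t\le T}\ell_H'(j_t)-C.$$

Under (4), this diverges for every $\tau$. Hence $W_t^{\rm mix}\to w$, and Lemma 9 gives convergence to $J^*$.

**Necessity.** Suppose that the series in (4) converges. Take the complete $K$-ary tree of depth $H$ with deterministic transitions. Give its leaves Bernoulli rewards with distinct means in $(0,1)$, and set all other rewards to zero.

Consider a run that samples every leaf infinitely often. Then $W_t^{\rm mix}\to w$ almost surely, so (15) holds. Follow a trajectory $\tau$ that takes a suboptimal action at every state. At the root, $d^j(s_1)=1=\ell_0'(j)$. If $d^j(s_h)\asymp\ell_{h-1}'(j)$, then (15) gives

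$$d^j(s_h)\pi^j(a_h|s_h)\asymp\frac{\ell_{h-1}'(j)}{1+\ell_{h-1}(j)}=\ell_h'(j).$$

By induction, $q^j(\tau)\asymp\ell_H'(j)$. Thus $\sum_t\bar q_t(\tau)\le C\sum_t\ell_H'(j_{t-1})<\infty$, which contradicts infinite sampling. So almost surely some leaf is sampled only finitely often.

Choose a leaf $\tau$ and an integer $N$ such that, with positive probability, $\tau$ is sampled at most $N$ times. Raise its mean to a value below $1$ that exceeds all the other means. On the event that $\tau$ is sampled at most $N$ times through round $T$, the likelihood ratio of the new MDP to the old one is bounded below uniformly in $T$.

Letting $T\to\infty$, the unique optimal leaf of the new MDP is sampled finitely often with positive probability. On that event $\bar q_t(\tau)\to0$ almost surely, so $J(\theta^j)$ does not converge to $J^*$. ∎
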